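\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\TM}{T\mathcal{M}}

\title{Invariance of Randomized Time Riemannian Manifold\\
Hamiltonian Monte Carlo by a Renewal Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized Hamiltonian Monte Carlo follows a Hamiltonian flow and redraws the
velocity after exponential waiting times. Whalley, Paulin and Leimkuhler
(arXiv:2206.04554, 2022) formulated the method on Riemannian manifolds. Their
main theorem says that on a compact manifold the Gibbs measure is invariant.
In this article we prove this theorem from the first refreshment alone. When
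the process starts in the Gibbs measure, the bias of any bounded observable
solves a scalar renewal equation with no source term, and therefore vanishes.
The proof uses no generator, no approximating process and no induction over
the refreshment times. A short additional argument covers every complete
manifold and every $C^2$ potential with a finite normalizing constant.
\end{abstract}

\section{Introduction and Motivation}

Probability distributions on manifolds appear in Bayesian statistics and in
molecular simulation whenever the variables are subject to constraints.
Hamiltonian Monte Carlo can be adapted to sample from them (\cite{Gi2011},
\cite{Br2012}), but its performance is sensitive to the length of the
trajectories. Randomized Hamiltonian Monte Carlo (\cite{Bo2017}), a relative
of the Andersen thermostat (\cite{An1980}), draws these lengths from an
exponential distribution. The result is a piecewise deterministic Markov
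process (PDMP, see \cite{Da1993}). The manifold version, Randomized Time
Riemannian Manifold Hamiltonian Monte Carlo (RT-RMHMC), is due to Whalley,
Paulin and Leimkuhler \cite{Wh2022}. Their main theoretical result
\cite[Corollary 1]{Wh2022} is that on a compact manifold this process
preserves the Gibbs measure $\mu$.

Invariance for PDMPs is usually proved through the generator $\mathcal{L}$.
One checks that $\int\mathcal{L}f\,d\mu=0$ for test functions $f$, and the
work lies in showing that this suffices. In \cite{Wh2022} the Gaussian
refreshment is truncated, gradient estimates are proved for the truncated
kernel, and the approximation theory of \cite{Du2021} is invoked to identify a
core (see Appendix \ref{app:additional} for a difficulty with this last step).
A more direct theory of cores is given in \cite{Ho2021}, for Euclidean space,
a Lipschitz force and partial refreshment. Bou-Rabee and Sanz-Serna
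\cite[Lemma 3.6]{Bo2017}, also in Euclidean space, justify Dynkin's formula
with a Lyapunov function. They then condition on all the event times and use
the fact that the flow and the refreshment each preserve $\mu$. Eberle and
L\"orler \cite{Eb2024} remark that successive conditioning on the event times
also gives invariance on manifolds. This is the simplest earlier route that we
know, and it needs no generator. One fixes the whole sequence of event times,
notes that finitely many fall in $[0,t]$, writes the conditional transition
kernel as a product of flows and refreshments, removes the factors by
induction, and averages over the sequence.

In this paper we replace these steps by a single integration. We split the
transition kernel at the first event and integrate against $\mu$. The flow and
the refreshment drop out, and the bias $b(t)$ of an observable is left
satisfying
\[
b(t)=\int_0^t\lambda e^{-\lambda s}\,b(t-s)\,ds .
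\]
The weight has total mass less than one, so $b=0$. Later events are never
examined, and we need not know beforehand that the process is non-explosive.
Compactness serves only to make the flow exist for all time. We can therefore
also treat non-compact manifolds, a case left for future work in
\cite[Section 6]{Wh2022}. No drift condition, curvature bound or lower bound
on the potential is needed (compare \cite[Section 2.1]{Bo2020} and
\cite[Assumption 1]{Eb2024}).

The ingredients are not new. Splitting at the first jump is a basic tool for
PDMPs (\cite{Da1993}). The resulting equation appears as a Duhamel formula in
the proof of \cite[Proposition 3.7]{Bo2017}, where it is used for a
minorization bound. Uniqueness for the renewal equation is classical
(\cite[Chapter XI]{Fe1971}), and the idea of using the invariance under the
flow and the refreshment separately is taken from \cite{Bo2017}. Our
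contribution is to combine these into a proof of invariance, which to our
knowledge has not been written down. The saving over the proofs in
\cite{Wh2022} and \cite{Bo2017} is large. The saving over the conditioning
argument indicated in \cite{Eb2024} is modest, since that argument is already
elementary.

Section \ref{sec:algorithm} defines the process and states the theorem, and
Section \ref{sec:invariant} proves it. Section \ref{sec:noncompact} states the
extension to complete manifolds and Section \ref{sec:conclusion} concludes.
The two appendices are not used in the proof of the main theorem.

\section{Algorithm}\label{sec:algorithm}

We work in the setting of \cite{Wh2022}. Throughout, $(\M,g)$ is a smooth
Riemannian manifold without boundary, of dimension $d\geq1$. In a chart the
metric has matrix $G(x)$ and the volume measure is
$\sigma_{\M}(dx)=\sqrt{\det G(x)}\,dx$. The target distribution is
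\[
\pi(dx)=\frac{1}{Z_{\M}}e^{-U(x)}\sigma_{\M}(dx),\qquad
Z_{\M}=\int_{\M}e^{-U}d\sigma_{\M}<\infty .
\]
We identify tangent and cotangent vectors through $g$ and write points of
$\TM$ as $z=(x,v)$ in canonical coordinates, so that $v$ is the momentum. The
Hamiltonian is
\begin{equation}\label{eq:H}
H(x,v)=U(x)+\tfrac12|v|^2,\qquad |v|^2=v^TG(x)^{-1}v ,
\end{equation}
and $H\in C^2(\TM)$ exactly when $U\in C^2(\M)$. We denote by $\varphi_t$ the
flow of the vector field $X_H=(\partial_vH,-\partial_xH)$.

A change of canonical chart has the form $(x,v)\mapsto(y(x),Dy(x)^{-T}v)$. Its
derivative is block triangular with determinant one, so $dx\,dv$ defines a
measure $\lambda_{\TM}$ on $\TM$, the Liouville measure. Let $\psi(x)$ be the
Gaussian law $\mathcal{N}(0,G(x))$ on the fibre over $x$. In each chart
$e^{-H}dx\,dv=(2\pi)^{d/2}e^{-U(x)}\sigma_{\M}(dx)\,\psi(x)(dv)$. Hence the
probability measure $\mu\propto e^{-H}\lambda_{\TM}$ factorizes as
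\begin{equation}\label{eq:mu}
\mu(dx\,dv)=\pi(dx)\,\psi(x)(dv).
\end{equation}
The refreshment kernel is
\[
Qf(x,v)=\int f(x,w)\,\psi(x)(dw).
\]

\begin{algo}[RT-RMHMC with rate $\lambda>0$, \cite{Wh2022}]\label{alg}
Given $z\in\TM$, put $t_0=0$ and $Z_0=z$. For $k=1,2,\dots$
\begin{itemize}
\item draw an exponential time $\tau_k$ of rate $\lambda$ and put
$t_k=t_{k-1}+\tau_k$;
\item put $Z_t=\varphi_{t-t_{k-1}}(Z_{t_{k-1}})$ for $t_{k-1}\leq t<t_k$;
\item draw $Z_{t_k}$ from $Q(\varphi_{\tau_k}(Z_{t_{k-1}}),\cdot)$.
\end{itemize}
\end{algo}

For definiteness, the $k$th new momentum is $G(x)^{1/2}\xi_k$, computed in the
first chart of a fixed countable atlas that contains the current position $x$.
Here $\xi_k\sim\mathcal{N}(0,I_d)$, and all the $\tau_k$ and $\xi_k$ are
independent. For bounded Borel $f$ the transition semigroup is
\[
P_tf(z)=\mathbb{E}_z f(Z_t).
\]
This is a Borel function of $(t,z)$, because $Z_t$ is a Borel function of $t$,
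$z$ and the inputs $(\tau_k,\xi_k)_{k\geq1}$. We set $f(Z_t)=0$ if the
algorithm never reaches time $t$. On a compact manifold this event has
probability zero, although we shall not use that fact.

The following theorem is \cite[Corollary 1]{Wh2022}.

\begin{theorem}[Invariance on compact manifolds]\label{thm:main}
Suppose that $\M$ is compact, that the Hamiltonian \eqref{eq:H} belongs to
$C^2(\TM)$ and that $\lambda>0$. Then $\mu\propto e^{-H}\lambda_{\TM}$ is an
invariant measure of Algorithm \ref{alg}. That is, for every $t\geq0$ and
every bounded Borel function $f$ on $\TM$,
\[
\int P_tf\,d\mu=\int f\,d\mu .
\]
\end{theorem}

In particular, if $x_0\sim\pi$ and $v_0\sim\psi(x_0)$, then the position has
law $\pi$ at all times.

\section{Invariant Measure}\label{sec:invariant}

We begin with the two classical facts on which all Hamiltonian Monte Carlo
methods rest. The first is Liouville's theorem together with conservation of
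energy. We include the usual proof to show that $C^2$ regularity is enough.

\begin{lemma}[Flow and refreshment]\label{lem:steps}
Under the assumptions of Theorem \ref{thm:main} the flow exists for all time,
and for every $s\geq0$ and every bounded Borel function $h$,
\begin{equation}\label{eq:steps}
\int h\circ\varphi_s\,d\mu=\int h\,d\mu,\qquad
\int Qh\,d\mu=\int h\,d\mu .
\end{equation}
\end{lemma}

\begin{proof}
The second identity follows from \eqref{eq:mu}, as both sides equal
$\iint h(x,w)\,\psi(x)(dw)\,\pi(dx)$.

The field $X_H$ is $C^1$, and in every canonical chart
\[
X_H\cdot\nabla H=0,\qquad
\operatorname{div}X_H=\sum_{i=1}^d
\bigl(\partial_{x_i}\partial_{v_i}H-\partial_{v_i}\partial_{x_i}H\bigr)=0 .
\]
Each trajectory thus stays in a level set of $H$. This set is compact because
$\M$ is, so the trajectory exists for all real times. The flow of a $C^1$
field $X$ is $C^1$, and within a chart its Jacobian determinant obeys
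Liouville's formula $\dot J_s=(\operatorname{div}X)(\varphi_s)\,J_s$, $J_0=1$
(\cite[Chapter V]{Ha1964}). Cut a trajectory over $[0,s]$ into finitely many
pieces, each inside one chart. Every piece and every change of chart has
Jacobian determinant one. So the diffeomorphism $\varphi_s$ preserves
$\lambda_{\TM}$ as well as $H$, and hence it preserves $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\tau_1>t$, then $Z_t=\varphi_t(z)$. If $\tau_1=s\leq t$, then $Z_s$ has
law $Q(\varphi_s(z),\cdot)$, and $Z_t$ is the output at time $t-s$ of the same
algorithm, started at $Z_s$ with the fresh inputs $(\tau_k,\xi_k)_{k\geq2}$.
Therefore
\begin{equation}\label{eq:first}
P_tf(z)=e^{-\lambda t}f(\varphi_t(z))
+\int_0^t\lambda e^{-\lambda s}\,(QP_{t-s}f)(\varphi_s(z))\,ds .
\end{equation}
Integrate against $\mu$. Fubini's theorem and \eqref{eq:steps} give
\[
\int P_tf\,d\mu=e^{-\lambda t}\int f\,d\mu
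+\int_0^t\lambda e^{-\lambda s}\Bigl(\int P_{t-s}f\,d\mu\Bigr)ds .
\]
Since $e^{-\lambda t}+\int_0^t\lambda e^{-\lambda s}ds=1$, the bias
$b(t)=\int P_tf\,d\mu-\int f\,d\mu$ satisfies
\[
b(t)=\int_0^t\lambda e^{-\lambda s}\,b(t-s)\,ds .
\]
Fix $T>0$ and let $B=\sup_{0\leq t\leq T}|b(t)|\leq2\|f\|_\infty$. The last
equation gives $B\leq(1-e^{-\lambda T})B$, so $B=0$.
\end{proof}

\begin{remark}
The only property of the Markov kernel $Q$ that we used is that it preserves
$\mu$. The theorem therefore also holds for the partial refreshment
$v\mapsto\alpha v+\sqrt{1-\alpha^2}\,w$, where $w\sim\psi(x)$ and
$0\leq\alpha\leq1$. It holds too for the kernel $r(x)Q+(1-r(x))I$ with
$r:\M\to[0,1]$ Borel, which produces the position-dependent event rate
$\lambda r(x)$ (compare \cite{Kl2020}). Both kernels fix $x$ and preserve
$\psi(x)$, so they preserve $\mu$ by \eqref{eq:mu}.
\end{remark}

\section{Non-compact Manifolds}\label{sec:noncompact}

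When $\M$ is not compact, a Hamiltonian trajectory may cease to exist before
the next event. The algorithm then stops, and we say that it explodes. By our
convention, such a path contributes nothing to $P_tf$ from the time of the
explosion onwards. Recall that $\M$ is complete if all its geodesics extend
for all time.

\begin{theorem}[Invariance on complete manifolds]\label{thm:complete}
Suppose that $\M$ is complete, $U\in C^2(\M)$, $Z_{\M}<\infty$ and
$\lambda>0$. Then $\mu$ is an invariant measure of Algorithm \ref{alg}, and
for $\mu$-almost every starting point the algorithm almost surely does not
explode. If $U$ is bounded below, the latter holds for every starting point.
\end{theorem}

\begin{proof}
See Appendix \ref{app:complete}.
\end{proof}

\begin{remark}
Completeness cannot simply be dropped. On $\M=(0,1)$ with the Euclidean metric
and $U=0$, a path with $|v_0|>1/t$ and $\tau_1>t$ leaves $\M$ before time $t$.
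Hence $\int P_t1\,d\mu<1$ for all $t>0$.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

We have derived the invariance of the Gibbs measure for RT-RMHMC from the
equation for its first event, under the assumptions of \cite{Wh2022} and more
generally on complete manifolds. The argument says nothing about convergence
to equilibrium, for which we refer to \cite{Eb2024}. Nor does it concern the
Metropolis-adjusted discretization, which is analysed separately in
\cite[Section 4]{Wh2022}.

Equation \eqref{eq:first} reduces to a scalar equation because the flow and
the jumps preserve $\mu$ separately. This fails for the bouncy particle and
Zig-Zag samplers, in which the jumps compensate for the flow. It would be
useful to have an equally short argument for those processes on manifolds.

\appendix

\section{Proof of Invariance on Complete Manifolds}\label{app:complete}

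We need to know that almost every trajectory exists for all positive times. We
show this by bounding the mean length of a trajectory, a standard device for
flows that preserve a measure (see \cite{Am2015} for criteria of this kind).
The case of a potential that is bounded below is classical (\cite{Go1970}).

\begin{proof}[Proof of Theorem \ref{thm:complete}]
Let $\ell(z)\in(0,\infty]$ be the forward lifetime of the trajectory
$\varphi_s(z)=(x(s),v(s))$, and let $D_s$ be the open set $\{\ell>s\}$. The
map $\varphi_s$ is a $C^1$ diffeomorphism from $D_s$ onto an open set. As in
Lemma \ref{lem:steps}, it preserves $H$ and has Jacobian determinant one. So
for Borel $h\geq0$,
\begin{equation}\label{eq:local}
\int_{D_s}h\circ\varphi_s\,d\mu=\int_{\varphi_s(D_s)}h\,d\mu\leq\int h\,d\mu .
\end{equation}
Since $\dot x=G(x)^{-1}v$, the curve $x(s)$ has Riemannian speed $|v(s)|$. Let
$L_T(z)=\int_0^{T\wedge\ell(z)}|v(s)|\,ds$ be its length up to time $T$. By
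Tonelli's theorem, \eqref{eq:local} and the identity $\int|v|^2d\mu=d$,
\[
\int L_T\,d\mu\leq T\int|v|\,d\mu\leq T\sqrt d .
\]
Thus $L_T<\infty$ almost everywhere.

Suppose that $L_T(z)<\infty$. For $s<T\wedge\ell(z)$ the position stays in a
closed ball, which is compact by the Hopf--Rinow theorem. The potential is
bounded on this ball, so $|v(s)|^2=2(H(z)-U(x(s)))$ is bounded too. The
trajectory therefore stays in a compact subset of $\TM$, which forces
$\ell(z)>T$.

It follows that $\mu(D_s)=1$ for every $s$. Taking $h=1$ in \eqref{eq:local}
gives $\mu(\varphi_s(D_s))=1$, so the inequality in \eqref{eq:local} is an
equality. Now read $h(\varphi_s(z))$ as zero whenever $s\geq\ell(z)$. With
this convention both \eqref{eq:steps} and \eqref{eq:first} hold, and the proof
of Theorem \ref{thm:main} applies word for word. Taking $f=1$ shows that, for
$\mu$-almost every $z$, we have $P_n1(z)=1$ for all $n\in\mathbb{N}$. This is
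non-explosion.

If $U$ is bounded below, then $|v(s)|^2\leq2(H(z)-\inf U)$. Hence $L_T(z)$ is
finite for all $T$ and $z$, and $\ell\equiv\infty$. Since $t_k\to\infty$
almost surely, there is no explosion from any starting point.
\end{proof}

\section{Additional Results}\label{app:additional}

In Appendix B of the 2022 preprint \cite{Wh2022}, Theorem \ref{thm:main} is
deduced from the statement that $(P_t)_{t\geq0}$ is a Feller semigroup on
$C_0(\TM)$, the continuous functions vanishing at infinity, with core
$C^1_c(\TM)$. We have not reproved that statement, because it does not hold as
written. A full refreshment brings the process back from arbitrarily large
momenta in one step. The Feller property in \cite[Corollary 6.1]{Ho2021} is
likewise asserted only for partial refreshment.

\begin{proposition}[$C_0$ is not preserved]
Under the assumptions of Theorem \ref{thm:main}, the function $f=e^{-H}$
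belongs to $C_0(\TM)$, but $P_tf\notin C_0(\TM)$ for every $t>0$.
\end{proposition}

\begin{proof}
The sublevel sets of $H$ are compact, so $f\in C_0(\TM)$. We have
$f\circ\varphi_s=f$ and
\[
Qf(x,v)=2^{-d/2}e^{-U(x)}\geq c:=2^{-d/2}e^{-\max U}>0 .
\]
Keeping only the first term of \eqref{eq:first} gives
$P_rf\geq e^{-\lambda r}f$ for all $r\geq0$. Inserting this bound in the
second term gives $P_tf\geq c\lambda te^{-\lambda t}$ on the whole of the
non-compact space $\TM$.
\end{proof}

This does not affect the invariance theorem of \cite{Wh2022}, since the proof
in Section \ref{sec:invariant} uses no continuity property of $P_t$.

\end{document}
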